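# SHARP EXPONENTIAL COMPLEXITY OF CYCLICALLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH HÖLDER OPERATORS IN NON-SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for pseudomonotone variational inequalities with non-Lipschitz operators are usually studied in uniformly convex spaces. We determine the cost of removing this hypothesis for cyclically pseudomonotone operators that are $\nu$-Hölder continuous with constant $L$, where $0<\nu\le1$. On a ball of diameter one in any non-superreflexive Banach space, every method, even a randomized one, needs $\exp(\Omega_\nu((L/\varepsilon)^{1/\nu}))$ operator evaluations in the worst case to reduce the gap function to a small $\varepsilon$. We construct a deterministic method that attains this order on every convex set of diameter at most one in every normed space. Its cost is bounded independently of the space for every modulus of continuity. In superreflexive spaces the cost for Hölder operators is polynomial, so no intermediate growth occurs on balls. For plain pseudomonotone operators, deterministic methods admit no bound that is independent of the space.

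**Keywords.** Cyclically pseudomonotone operator; Lower complexity bound; Non-Lipschitz operator; Superreflexive space.

**2020 Mathematics Subject Classification.** 47J20, 65K15, 46B10, 90C60.

## 1. INTRODUCTION

Consider a real normed space $E$, a nonempty bounded convex set $C\subset E$, and an operator $A:C\to E^*$. The variational inequality problem (VIP) asks for a point $z\in C$ with $\langle x-z,Az\rangle\ge0$ for every $x\in C$. Its solutions are the zeros of the gap function
$$g(x)=\sup_{w\in C}\langle x-w,Ax\rangle,\qquad x\in C.$$
We call $x$ an *$\varepsilon$-solution* if $g(x)\le\varepsilon$. After rescaling, we assume throughout that $\operatorname{diam}C\le1$.

Tseng's method [1] was carried over to 2-uniformly convex and uniformly smooth Banach spaces by Shehu [2]. In these spaces, Mewomo, Owolabi and Alakoya [3] studied the inertial shrinking scheme
$$\begin{cases}
w_n=J^{-1}(Jx_n+\theta_n(Jx_n-Jx_{n-1})),\\
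y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\
z_n=J^{-1}(Jy_n-\lambda_n(Ay_n-Aw_n)),\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{1.1}$$
Here $J$ is the duality mapping, $\Pi$ is the generalized projection, $\lambda_n$ is self-adaptive, and $C_{n+1}$ is cut from $C_n$ by a half-space determined by $w_n,y_n,z_n$. They stated a strong convergence theorem, without a rate, for pseudomonotone operators that are only uniformly continuous. Their hypotheses on the operator are weak and those on the space are strong. We ask how far the latter can be relaxed, by any method, and at what cost. No result of [3] is used below.

Dang and Lan [4] obtained $O(\varepsilon^{-2/\nu})$ evaluations for $\nu$-Hölder generalized monotone operators, with constants that depend on a strongly convex distance generating function. The method of Anagnostides et al. [5] has a cost that grows polynomially with the dimension. Neither gives a bound valid in all normed spaces. Such a bound is known when $A$ is a Lipschitz gradient. The conditional gradient method [6]
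$$\begin{cases}
w_n\in\operatorname{argmin}_{w\in C}\langle w,Ax_n\rangle,\\
x_{n+1}=x_n+h_n(w_n-x_n)
\end{cases}\tag{1.2}$$
then needs $O(\varepsilon^{-2})$ steps in any norm [7]. The lower bounds for smooth convex and Lipschitz monotone problems in [8, 9] are also polynomial in $1/\varepsilon$.

We work with the cyclically pseudomonotone operators of Daniilidis and Hadjisavvas [10], whose definition parallels Houthakker's strong axiom of revealed preference [11]. They include all operators $Ax=\lambda(x)f'(x)$ with $f$ pseudoconvex and $\lambda>0$. Since no regularity is imposed on $\lambda$ and $f'$ separately, the descent argument behind (1.2) is unavailable. Our results are as follows, where $\omega$ is a concave modulus of continuity of $A$.

(i) On a ball of any non-superreflexive Banach space, every method using $N$ evaluations leaves a gap of order at least $\omega(1/\log N)$ on some solvable cyclically pseudomonotone problem (Theorem 5.1). This covers all inertial terms, step size rules and shrinking sets.

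(ii) For cyclically pseudomonotone operators in any normed space, an $\varepsilon$-solution can be found with a number of evaluations that depends only on $\omega$ and $\varepsilon$ (Theorem 4.1).

(iii) For $\omega(t)=Lt^\nu$ the two bounds match. The complexity on a ball is $\exp(\Theta_\nu((L/\varepsilon)^{1/\nu}))$ in every non-superreflexive Banach space, and it is polynomial in every superreflexive one (Corollary 5.1).

To our knowledge, the lower bound (i) and the upper bound (ii) are new even for Lipschitz operators. The lower bound uses the hidden constraints of Nemirovsky and Yudin [12], exponential smoothing (compare [8]), and the binary search on thresholds known from online learning [13], applied to the vectors of James [14]. That uniform convexity governs *online* convex optimization was shown in [15]. The idea of forcing termination by excluding long threshold patterns appears, for games, in Assos et al. [16].

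Section 2 contains definitions and quoted results. Section 3 describes the method, and Section 4 bounds its cost. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. PRELIMINARIES

Logarithms are natural, and $B=\{x\in E:\|x\|\le1/2\}$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Concavity gives
$$s\,\omega(t)\le\omega(st),\qquad 0\le s\le1,\ t\ge0.\tag{2.1}$$
An operator *has modulus $\omega$* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ on its domain. Every uniformly continuous operator on a convex set has some modulus.

**Definition 2.1.** An operator $A:C\to E^*$ is called

(i) *pseudomonotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$;

(ii) *cyclically pseudomonotone* [10] if, for every finite cycle $x_1,\dots,x_n,x_{n+1}=x_1$ in $C$, the numbers $\langle x_{i+1}-x_i,Ax_i\rangle$ all vanish whenever they are all nonnegative.

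Condition (i) is the case $n=2$ of (ii). Let $\mathcal P(C,\omega)$ denote the class of cyclically pseudomonotone operators on $C$ with modulus $\omega$.

Write $x\rightsquigarrow y$ if $\langle x-y,Ay\rangle\ge0$. Write $x\succeq y$ if a finite chain $x\rightsquigarrow\cdots\rightsquigarrow y$ exists in $C$; informally, $y$ is at least as good as $x$. The relation $\succeq$ is reflexive and transitive. Reading such a chain backwards and closing it to a cycle, we see that a cyclically pseudomonotone operator satisfies
$$x\succeq y\quad\Longrightarrow\quad\langle y-x,Ax\rangle\le0.\tag{2.2}$$

A *method* knows $E,C,\omega$ and $\varepsilon$. It evaluates $A$ at finitely many points, each chosen from the earlier answers, and returns a point of $C$. Only evaluations are counted. Note that $g(x)$ is determined by $x$ and $Ax$. Let $Q_C(\omega,\varepsilon)$ be the least $N$ such that some deterministic method returns an $\varepsilon$-solution within $N$ evaluations for every $A\in\mathcal P(C,\omega)$.

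A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. The spaces $c_0$, $\ell_1$, $L_1[0,1]$ and $C[0,1]$ are not superreflexive, and neither are some reflexive spaces.

**Lemma 2.1.** [14] *Let $E$ be a non-superreflexive Banach space. For every $\vartheta\in(0,1)$ and every integer $D\ge1$, there are $e_0,\dots,e_{D-1}\in E$ and $f_0,\dots,f_{D-1}\in E^*$, all of norm at most one, such that $\langle e_i,f_j\rangle=\vartheta$ for $j\le i$ and $\langle e_i,f_j\rangle=0$ for $j>i$.*

**Lemma 2.2.** [17, 18] *A superreflexive space has an equivalent norm $|\cdot|$ such that, for some $q\in[2,\infty)$, the function $\Phi=|\cdot|^q$ satisfies*
$$\Phi(x)+\Phi(y)-2\Phi\Big(\frac{x+y}2\Big)\ge\|x-y\|^q,\qquad x,y\in E.$$

**Lemma 2.3.** [19] *The VIP for a continuous operator on a nonempty finite-dimensional compact convex set has a solution.*

## 3. PROPOSED METHOD

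The method reduces the VIP to problems on copies of $C$ of half the size. We describe one level of this recursion.

**Assumption 3.1**

(A1) $C$ is a nonempty convex subset of a normed space, $\operatorname{diam}C\le1$, and $A\in\mathcal P(C,\omega)$.

(A2) $\varepsilon>0$, $\eta\in(0,1/2]$, and $H\ge2$ is an integer with $\omega(1/H)\le\eta\varepsilon/16$.

(A3) A deterministic method $\mathcal M$ finds a $(1-\eta)\varepsilon$-solution within $Q'$ evaluations for every operator in $\mathcal P(C,\omega(\cdot/2))$.

---

**Algorithm 3.1.**

**Stopping rule:** If Step 3 or Step 4 evaluates $A$ at a point $x$ with $g(x)\le\varepsilon$, return $x$. At every other point evaluated in these steps, choose $w(x)\in C$ with $\langle x-w(x),Ax\rangle>\varepsilon$.

**Step 0:** Put
$$h=\frac1H,\quad\theta=\frac\eta4,\quad m=H\lceil\log(1/\theta)\rceil,\quad M=2^m,\quad\kappa=1-(1-h)^m.$$
Evaluate $A$ at any $p\in C$, and choose $v_0\in C$ with $\langle v_0,Ap\rangle\le\inf_{w\in C}\langle w,Ap\rangle+\omega(1)$. Set $k=0$.

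**Step 1:** With $[k]_i=2^{m-i}\lfloor k/2^{m-i}\rfloor$, compute
$$u_k=\frac1\kappa\sum_{i=1}^mh(1-h)^{m-i}v_{[k]_i}.$$

**Step 2:** Apply $\mathcal M$ to the operator $x\mapsto A((u_k+x)/2)$ on $C$. Let $p_k$ be its output, and put $y_k=(u_k+p_k)/2$.

**Step 3:** Put $c_t=v_k+t(y_k-v_k)$ and $\psi(t)=\langle y_k-v_k,Ac_t\rangle$. Evaluate $Ac_t$ for $t=0,h,2h,\dots,1$.

- If $\psi(0)\ge0$, set $v_{k+1}=v_k$.
- Otherwise, if $\psi(1)\le0$, set $v_{k+1}=y_k$.
- Otherwise, take a grid point $t<1$ with $\psi(t)<0\le\psi(t+h)$, and set $v_{k+1}=c_t+h(w(c_t)-c_t)$.

If $k+1<M$, increase $k$ by one and return to Step 1.

**Step 4:** Set $x_0=v_M$ and $s_0=0$. For $i=1,\dots,m$, put
$$b_i=s_{i-1}+2^{m-i},\qquad x_i'=(1-h)x_{i-1}+hv_{s_{i-1}},$$
and evaluate $Ax_i'$.

(a) If $\langle v_{b_i}-x_i',Ax_i'\rangle\ge0$, set $s_i=s_{i-1}$ and $x_i=x_i'$.

(b) Otherwise, set $s_i=b_i$ and $x_i=(1-h)x_{i-1}+hd_i$, where $d_i=(1-\theta)v_{b_i}+\theta w(x_i')$.

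---

**Remark 3.1.** (i) The number $[k]_i$ is obtained by keeping the first $i$ of the $m$ binary digits of $k$ and replacing the others by zeros. Hence $[k]_i\le k$, and $u_k$ is a convex combination of points already computed.

(ii) The operator in Step 2 belongs to $\mathcal P(C,\omega(\cdot/2))$, because the map $x\mapsto(u_k+x)/2$ sends $C$ into $C$ and halves all differences.

(iii) The set $C$ is accessed only through linear minimization. No projection or duality mapping occurs, and the VIP need not have an exact solution.

## 4. COMPLEXITY ANALYSIS

We show that a run which never stops would contradict (2.2). In Lemmas 4.1–4.4, Assumption 3.1 is in force.

**Lemma 4.1.** *The point $v_0$ satisfies $g(v_0)\le2\omega(1)$.*

*Proof.* For $w\in C$, we have $\langle v_0-w,Av_0\rangle\le\langle v_0-w,Ap\rangle+\omega(1)\le2\omega(1)$. □

The choice of $v_0$ uses only (A1) and one evaluation. Thus
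$$Q_C(\omega,\varepsilon)\le1\quad\text{whenever}\quad2\omega(1)\le\varepsilon.\tag{4.1}$$

**Lemma 4.2.** *Suppose that the algorithm does not stop. Then $v_k\succeq v_{k+1}$ and $y_k\succeq v_{k+1}$ for $0\le k<M$. Moreover,*
$$\langle v_k-x,Ax'\rangle\le3\omega(1),\qquad 0\le k\le M,\quad x,x'\in C.\tag{4.2}$$

*Proof.* If $\psi(0)\ge0$, then $y_k\rightsquigarrow v_k$. If $\psi(1)\le0$, then $v_k\rightsquigarrow y_k$. This settles the first two cases of Step 3.

In the third case, continuity gives $t^*\in[t,t+h]$ with $\psi(t^*)=0$. Write $c=c_t$, $c^*=c_{t^*}$ and $v=v_{k+1}$. Then $v_k\rightsquigarrow c^*$ and $y_k\rightsquigarrow c^*$. Since $\|v-c\|\le h$ and $\|v-c^*\|\le2h$, (2.1) and (A2) give
$$\begin{aligned}
\langle c^*-v,Av\rangle&=h\langle c-w(c),Av\rangle+(t^*-t)\langle y_k-v_k,Av-Ac^*\rangle\\
&\ge h(\varepsilon-\omega(h))-h\omega(2h)\\
&\ge h(\varepsilon-3\omega(h))\ge0.
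\end{aligned}$$
Hence $c^*\rightsquigarrow v_{k+1}$, which proves the first assertion.

It follows that $v_0\succeq v_k$, so $\langle v_k-v_0,Av_0\rangle\le0$ by (2.2). By Lemma 4.1,
$$\langle v_k-x,Ax'\rangle\le\langle v_k-v_0,Av_0\rangle+\langle v_0-x,Av_0\rangle+\omega(1)\le3\omega(1).\qquad\square$$

**Lemma 4.3.** *If $g(y_k)>\varepsilon$, then $\langle x-y_k,Ay_k\rangle>0$ for every point $x=(1-\mu)u_k+\mu\zeta$ with $\zeta\in C$ and $0\le\mu\le\eta/2$.*

*Proof.* The affine function $e(x)=\langle x,Ay_k\rangle-\inf_{w\in C}\langle w,Ay_k\rangle$ is nonnegative on $C$. Put $\gamma=e(y_k)=g(y_k)$. By (A3), $e(p_k)\le(1-\eta)\varepsilon<(1-\eta)\gamma$. Therefore
$$e(u_k)=2\gamma-e(p_k)>(1+\eta)\gamma,$$
and so $e(x)>(1-\eta/2)(1+\eta)\gamma\ge\gamma=e(y_k)$. □

**Lemma 4.4.** *Algorithm 3.1 returns an $\varepsilon$-solution, and $1+Q_C(\omega,\varepsilon)\le4^m(1+Q')$.*

*Proof.* Suppose that Step 4 of the algorithm is completed without stopping. We argue in three parts.

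**Part 1.** We claim that
$$v_{s_i+2^{m-i}}\succeq x_i,\qquad i=0,\dots,m.\tag{4.3}$$
For $i=0$ this holds because $x_0=v_M$. In case (a), the index in (4.3) is $b_i$, and the test says exactly that $v_{b_i}\rightsquigarrow x_i$.

In case (b), the index is the same as at stage $i-1$, so it suffices to prove $x_{i-1}\rightsquigarrow x_i$. The failed test and the choice of $w(x_i')$ give $\langle x_i'-d_i,Ax_i'\rangle\ge\theta\varepsilon$. Also $\|x_i-x_i'\|\le h$. By (4.2), (2.1) and (A2),
$$\begin{aligned}
\langle x_{i-1}-d_i,Ax_i\rangle&\ge\langle x_{i-1}-d_i,Ax_i'\rangle-\omega(h)\\
&=\langle x_i'-d_i,Ax_i'\rangle-h\langle v_{s_{i-1}}-x_{i-1},Ax_i'\rangle-\omega(h)\\
&\ge\theta\varepsilon-3h\omega(1)-\omega(h)\\
&\ge\theta\varepsilon-4\omega(h)\ge0.
\end{aligned}$$
Since $x_{i-1}-x_i=h(x_{i-1}-d_i)$, the claim follows.

**Part 2.** Put $k=s_m$, so that $0\le k<M$. The number $s_i$ is a multiple of $2^{m-i}$, and $0\le k-s_i<2^{m-i}$. Hence $s_i=[k]_i$. In both cases (a) and (b),
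$$x_i=(1-h)x_{i-1}+h(1-\theta)v_{[k]_i}+h\theta\zeta_i$$
for some $\zeta_i\in C$. Unrolling this recursion gives $x_m=(1-\mu)u_k+\mu\zeta$, where $\zeta\in C$ and $1-\mu=(1-\theta)\kappa$. Since $(1-h)^m\le e^{-hm}\le\theta$, we have $\mu\le2\theta=\eta/2$.

The point $y_k=c_1$ was evaluated in Step 3, so $g(y_k)>\varepsilon$. Lemma 4.3 yields
$$\langle x_m-y_k,Ay_k\rangle>0.$$
However, Lemma 4.2 and (4.3) give $y_k\succeq v_{k+1}\succeq x_m$. This contradicts (2.2). Hence the algorithm stops at an $\varepsilon$-solution.

**Part 3.** The number of evaluations is at most $1+M(Q'+H+1)+m\le M(Q'+H+2)$. Since $\theta\le1/8$, we have $m\ge3H$, and so $H+3\le M$. Therefore
$$1+Q_C(\omega,\varepsilon)\le M(H+3)(1+Q')\le M^2(1+Q').\qquad\square$$

We can now prove the upper bound.

**Theorem 4.1.** *Let $C$ be a nonempty convex set of diameter at most one in a normed space, and let $\omega$ be a modulus.*

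*(i) Given $\varepsilon>0$, choose integers $T\ge1$ and $H\ge2$ with $\omega(2^{-T})\le\varepsilon/4$ and $\omega(1/H)\le\varepsilon/(64T)$. Then*
$$Q_C(\omega,\varepsilon)\le2\cdot4^{TH\lceil\log(8T)\rceil}.$$

*(ii) Suppose that $\omega(st)\le s^\nu\omega(t)$ for all $s,t\in[0,1]$, where $\nu\in(0,1]$. Then there is a constant $K_\nu$, depending only on $\nu$, such that*
$$Q_C(\omega,\omega(r))\le2\exp(K_\nu/r),\qquad0<r\le1.$$

*Proof.* **Step 1.** We iterate Lemma 4.4. Fix $\eta\in(0,1/2]$, and put $\omega_j(t)=\omega(2^{-j}t)$ and $\varepsilon_j=(1-\eta)^j\varepsilon$. Suppose that an integer $T$ and integers $H_j\ge2$ satisfy
$$2\omega_T(1)\le\varepsilon_T,\qquad\omega_j(1/H_j)\le\eta\varepsilon_j/16\quad(0\le j<T).\tag{4.4}$$
By (4.1), $Q_C(\omega_T,\varepsilon_T)\le1$. Applying Lemma 4.4 for $j=T-1,\dots,0$, we obtain
$$1+Q_C(\omega,\varepsilon)\le2\cdot4^{\lceil\log(4/\eta)\rceil\sum_{j<T}H_j}.\tag{4.5}$$

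**Step 2.** For (i), take $\eta=1/(2T)$ and $H_j=H$. Bernoulli's inequality gives $\varepsilon_j\ge\varepsilon/2$ for $j\le T$. Thus (4.4) holds, and (4.5) gives the stated bound.

**Step 3.** For (ii), take $\varepsilon=\omega(r)$ and $\eta=1-2^{-\nu/2}$, so that $\varepsilon_j=2^{-j\nu/2}\omega(r)$. Let $T$ be the least nonnegative integer with $2^{-T/2}\le2^{-1/\nu}r$. Then
$$\omega_T(1)\le\omega(2^{-T/2}2^{-1/\nu}r)\le\varepsilon_T/2.$$
For $j<T$, put $R_j=(16/\eta)^{1/\nu}2^{-j/2}/r$ and $H_j=\lceil R_j\rceil$. The minimality of $T$ gives $R_j>(8/\eta)^{1/\nu}>2$, so $2\le H_j\le2R_j$. Furthermore,
$$\omega_j(1/H_j)\le\omega\big((\eta/16)^{1/\nu}2^{-j/2}r\big)\le\eta\varepsilon_j/16.$$
Thus (4.4) holds. Summing a geometric series gives $\sum_{j<T}H_j\le7(16/\eta)^{1/\nu}/r$. Now (4.5) proves (ii) with $K_\nu=10\lceil\log(4/\eta)\rceil(16/\eta)^{1/\nu}$. □

For comparison, we record that the cost for Hölder operators is polynomial in superreflexive spaces. The argument is a routine combination of the shrinking sets of [20], also used in (1.1), with a count of the kind made in [4].

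**Proposition 4.1.** *Let $E$ be superreflexive, with $q$ and $\Phi$ as in Lemma 2.2. Let $A:B\to E^*$ be pseudomonotone with modulus $\omega$, and let $0<r\le1$. Then a $4\omega(r)$-solution on $B$ can be found within $2+2(2/r)^q\sup_B\Phi$ evaluations.*

*Proof.* Start with $C_1=B$, and define
$$\begin{cases}
x_n\in\operatorname{argmin}_{C_n}\Phi,\\
y_n\in\operatorname{argmin}\{\langle u,Ax_n\rangle:u\in B,\ \|u-x_n\|\le r\},\\
C_{n+1}=\{p\in C_n:\langle p-y_n,Ay_n\rangle\le0\}.
\end{cases}$$
By Lemma 2.3, the VIP on $\operatorname{conv}\{y_1,\dots,y_n\}$ has a solution. This solution lies in $C_{n+1}$ by pseudomonotonicity. Hence the sets are nonempty, and the minima exist by reflexivity.

Since $(x_n+x_{n+1})/2\in C_n$, Lemma 2.2 gives $\Phi(x_{n+1})-\Phi(x_n)\ge\|x_{n+1}-x_n\|^q$. Thus $\|x_{n+1}-x_n\|\le r/2$ for some $n\le1+(2/r)^q\sup_B\Phi$.

For this $n$ and any $w\in B$, the point $u=(1-r/2)x_{n+1}+(r/2)w$ lies in $B$ within distance $r$ of $x_n$. Therefore $\langle u-y_n,Ax_n\rangle\ge0$. Using $\|u-y_n\|\le2r$ and $x_{n+1}\in C_{n+1}$, we get
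$$-2r\omega(r)\le\langle u-y_n,Ay_n\rangle\le\frac r2\langle w-y_n,Ay_n\rangle.$$
Hence $g(y_n)\le4\omega(r)$. □

## 5. WORST-CASE EXAMPLES

The first example gives the lower bound. It hides $n$ linear equations in a fixed order, so that a badly violated equation conceals all later ones.

**Example 5.1.** Let $E$ be a non-superreflexive Banach space, let $\omega$ be a modulus, and let $n\ge1$. Take $e_i,f_j$ from Lemma 2.1 with $\vartheta=1/2$ and $D=2^n$. For $\sigma\in\{0,1\}^n$ and $1\le k\le n$, put
$$i(\sigma)=\sum_{l=1}^n\sigma_l2^{n-l},\qquad j_k=2^{n-k}+\sum_{l<k}\sigma_l2^{n-l},\qquad z=\tfrac12e_{i(\sigma)},\qquad\varphi_k=f_{j_k}.$$
Then $z\in B$, and $\varphi_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Since $j_k\le i(\sigma)$ exactly when $\sigma_k=1$, we have
$$\ell_k(x):=\langle x-z,\varphi_k\rangle=\langle x,\varphi_k\rangle-\sigma_k/4.\tag{5.1}$$
In particular, $\ell_k$ depends only on $\sigma_1,\dots,\sigma_k$. Set $\beta=24\log(2n)$, $S_0=0$, and
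$$a_k(x)=\frac{\cosh(\beta\ell_k(x))}{4n^2},\qquad S_k=\sum_{j\le k}a_j,\qquad\pi_k=\min\{S_k,1\}-\min\{S_{k-1},1\}.$$
Thus $0\le\pi_k\le a_k$ and $\sum_k\pi_k\le1$. Finally, define on all of $E$
$$Gx=\sum_{k=1}^n\pi_k(x)\tanh(\beta\ell_k(x))\,\varphi_k,\qquad A_\sigma=\frac{\omega(1/\beta)}3\,G.$$

**Lemma 5.1.** *The operator $A_\sigma$ is cyclically pseudomonotone on $E$, has modulus $\omega$, and vanishes at $z$. If $|\ell_k(x)|\ge1/8$, then $A_\sigma x$ is determined by $x$ and $\sigma_1,\dots,\sigma_k$, and*
$$\langle x-z,A_\sigma x\rangle\ge\omega(1/\beta)/144.\tag{5.2}$$

*Proof.* Equation (5.1) gives $Gz=0$. We prove the other assertions in turn.

**Step 1.** The operator $G$ is cyclically pseudomonotone.

For $k>n$, let $a_k$ be the constant function $1$. Put $F_t(x)=\int_0^ta_{\lceil s\rceil}(x)\,ds$. As a function of $t$, this is continuous and increases strictly from $0$ to $\infty$. Let $\tau(x)$ be the unique $t$ with $F_t(x)=1$.

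For fixed $t$, the function $F_t$ is convex and differentiable, and $a_k'=\beta a_k\tanh(\beta\ell_k)\varphi_k$ for $k\le n$. The length of $[k-1,k]\cap[0,\tau(x)]$, multiplied by $a_k(x)$, equals $\pi_k(x)$. Hence $F_t'(x)=\beta Gx$ at $t=\tau(x)$, and convexity gives
$$F_{\tau(x)}(y)\ge1+\beta\langle y-x,Gx\rangle.$$
Therefore $\langle y-x,Gx\rangle\ge0$ implies $\tau(y)\le\tau(x)$, and $\langle y-x,Gx\rangle>0$ implies $\tau(y)<\tau(x)$. Along a cycle whose terms are all nonnegative, $\tau$ must be constant. So all the terms vanish.

**Step 2.** The operator $A_\sigma$ has modulus $\omega$.

Parametrize a segment $[x,y]$ by arc length, and let a dot denote the derivative along it. Then $|\dot a_k|\le\beta a_k$. The functions $\min\{S_k,1\}$ are Lipschitz on the segment, so they are all differentiable at almost every interior point. At such a point, the derivative of $\min\{S_k,1\}$ is $\dot S_k$ if $S_k<1$. It is $0$ if $S_k\ge1$, since the function has a maximum there.

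Let $l\in\{0,\dots,n\}$ be the largest index with $S_l<1$. Then $\dot\pi_k=\dot a_k$ for $k\le l$. If $l<n$, then $\dot\pi_{l+1}=-\dot S_l$, and all later derivatives vanish. Hence $\sum_k|\dot\pi_k|\le2\beta S_l\le2\beta$, and integration gives
$$\sum_k|\pi_k(x)-\pi_k(y)|\le2\beta\|x-y\|.$$
Each function $\tanh(\beta\ell_k)$ is $\beta$-Lipschitz and bounded by one. So $G$ is $3\beta$-Lipschitz and $\|Gx\|\le1$. By (2.1) and the monotonicity of $\omega$,
$$\|A_\sigma x-A_\sigma y\|\le\omega(1/\beta)\min\{1,\beta\|x-y\|\}\le\omega(\|x-y\|).$$

**Step 3.** Suppose that $|\ell_k(x)|\ge1/8$.

Since $\cosh(\beta/8)\ge(2n)^3/2\ge4n^2$, we have $S_k(x)\ge1$. Hence $\sum_j\pi_j(x)=1$, and $\pi_j(x)=0$ for $j>k$. Thus $Gx$ involves only $\sigma_1,\dots,\sigma_k$.

Convexity of $\log\cosh$ gives $s\tanh s\ge\log\cosh s\ge0$ for all real $s$. An index $j$ with $\cosh(\beta\ell_j(x))<2n$ has $\pi_j(x)<1/(2n)$. The remaining indices therefore carry total weight at least $1/2$. By (5.1),
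$$\langle x-z,Gx\rangle\ge\frac1\beta\sum_j\pi_j(x)\log\cosh(\beta\ell_j(x))\ge\frac{\log(2n)}{2\beta}=\frac1{48}.$$
This proves (5.2). □

**Theorem 5.1.** *Let $E$ be a non-superreflexive Banach space, let $C=B$, and let $\omega$ be a modulus. Consider any method, possibly randomized, that makes at most $N$ evaluations at arbitrary points of $E$. There is a cyclically pseudomonotone operator $A:E\to E^*$, with modulus $\omega$ and with a zero in $B$, for which the output $\xi$ satisfies*
$$g(\xi)\ge\frac1{144}\,\omega\Big(\frac1{24\log(4N+2)}\Big)$$
*with probability at least $1/2$.*

*Proof.* Use Example 5.1 with $n=2N+1$, and draw $\sigma$ uniformly from $\{0,1\}^n$. Fix the random choices of the method. We may assume that it makes exactly $N$ evaluations, at $\xi_1,\dots,\xi_N$. Put $\xi_{N+1}=\xi$.

We expose the digits of $\sigma$ one at a time, while keeping an *active point* that is determined by the exposed digits. Initially it is $\xi_1$. Before $\sigma_k$ is exposed, both the active point $x$ and the functional $\varphi_k$ are known. Let $b$ be the least element of $\{0,1\}$ with $|\langle x,\varphi_k\rangle-b/4|\ge1/8$; it exists by the triangle inequality. Call stage $k$ a *success* if $\sigma_k=b$.

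After a success, $|\ell_k(x)|\ge1/8$. By Lemma 5.1, the exposed digits then determine $A_\sigma x$, and hence the next point of the method. That point becomes active. After a failure, or if $\xi_{N+1}$ is already active, the active point is kept.

Given the past, each stage is a success with probability $1/2$. So there are at least $N+1$ successes among the $2N+1$ stages with probability $1/2$. In that event some success occurs while $\xi_{N+1}$ is active. Since $z\in B$, (5.2) then gives the stated inequality.

Averaging over the random choices of the method, we find one $\sigma$ for which the inequality holds with probability at least $1/2$. □

**Corollary 5.1.** *Let $E$ be a Banach space, let $\omega(t)=Lt^\nu$ with $0<\nu\le1$, and let $0<\varepsilon\le L$. Put $R=(L/\varepsilon)^{1/\nu}$.*

*(i) If $E$ is superreflexive, then $Q_B(\omega,\varepsilon)\le KR^q$, where $q$ depends only on $E$, and $K$ only on $E$ and $\nu$.*

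*(ii) If $E$ is not superreflexive, then, with $c_\nu=144^{-1/\nu}/24$,*
$$\tfrac14\exp(c_\nu R)-\tfrac12\le Q_B(\omega,\varepsilon)\le2\exp(K_\nu R).$$

*Proof.* For (i), apply Proposition 4.1 with $r=4^{-1/\nu}/R$. The upper bound in (ii) is Theorem 4.1(ii) with $r=1/R$. For $N=Q_B(\omega,\varepsilon)$, Theorem 5.1 gives $144\varepsilon\ge L(24\log(4N+2))^{-\nu}$, which rearranges to the lower bound. □

**Remark 5.1.** The lower bound already occurs in finite dimensions. In $\mathbb R^n$ with the maximum norm, take $z=\sigma/4$ and let $\varphi_k$ be the $k$-th coordinate functional. Then (5.1) holds and the proofs are unchanged. So the conclusion of Theorem 5.1 holds on the cube $[-1/2,1/2]^{2N+1}$.

The second example shows that Theorem 4.1 fails for plain pseudomonotone operators. It is a form of Wald's game of naming the larger number [21].

**Example 5.2.** Let $E=\ell_1(\Gamma)$ with $\Gamma$ uncountable, and let $C=\{x\ge0:\sum_\gamma x(\gamma)=1/2\}$. For a function $\lambda:\Gamma\to\{1,\dots,N+2\}$, define
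$$(Ax)(\gamma)=\sum_{\gamma'\in\Gamma}\operatorname{sgn}\big(\lambda(\gamma')-\lambda(\gamma)\big)\,x(\gamma').$$
This linear operator has norm at most one and satisfies $\langle x,Ax\rangle=0$. Hence it is monotone.

Consider a deterministic method with evaluation points $\xi_1,\dots,\xi_N$ and output $\xi_{N+1}$. When $\xi_k$ is produced, set $\lambda=k$ on the part of its support where $\lambda$ is still undefined. This determines $A\xi_k$, because all later values of $\lambda$ will be larger. At the end, set $\lambda=N+2$ on the remaining indices. Such indices exist because all supports are countable.

Let $z\in C$ be supported at one of these indices. Then $Az\ge0$ and $\langle z,Az\rangle=0$, so $z$ solves the VIP. However,
$$g(\xi_{N+1})\ge-\langle z,A\xi_{N+1}\rangle=1/4.$$
Thus no fixed number of evaluations guarantees a gap below $1/4$.

## 6. CONCLUSION

For Hölder continuous pseudomonotone operators on a ball of a Banach space, polynomial complexity extends beyond the 2-uniformly convex setting of [3] to exactly the superreflexive spaces. In every other Banach space, exponentially many evaluations are necessary. For cyclically pseudomonotone operators, exponentially many are also sufficient, with the same power $(L/\varepsilon)^{1/\nu}$ in the exponent.

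Two questions remain open. Our bounds need not match for moduli that fail the condition in Theorem 4.1(ii). We also do not know whether a bound independent of the space survives when Definition 2.1(ii) is imposed only on cycles of length three.
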